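\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propos}[thm]{Proposition}
\newtheorem{rema}{Remark}[section]
\numberwithin{equation}{section}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\eps{\varepsilon}
\def\QED{\hfill$\square$\vskip 3mm}

\begin{document}

\title{On the Waiting Time for a Last In First Out M/M/1 Queue\\ with Reminders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\begin{minipage}{10.8cm}
{\bf Abstract}: Letters reach an M/M/1 queue at rate $\lambda$ and are answered at rate $\mu$ in {\it last in first out} order. A letter is disregarded after a fixed time $T$. We ask what happens if its sender then writes again at once, and keeps doing so until answered. For every $\rho=\lambda/\mu>1$, we prove that the total waiting time of each letter, except the one that starts the system, has a {\it power-law} tail of exact order $t^{-\gamma(\rho)}$. The exponent does not depend on $T$. The waiting time of the $n$-th letter, divided by $n$, has a limit law with the same exponent. We show that $1/(\rho+1)\leq\gamma(\rho)\leq 1/(\rho-1)$. As $\rho\downarrow1$, we obtain an asymptotic equivalent of $\gamma(\rho)$ in terms of the up-right matching problem; its order is $|\log(\rho-1)|^{5/2}$. For $\lambda\leq\mu$ the tail decays faster than any power.

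\vskip2mm
{\bf Key words}: M/M/1 queue, last in first out, impatience, retrials, power law, up-right matching.
\end{minipage}\end{center}

\section{Introduction and statement of the results}

Oliveira and Barab\'asi \cite{OB} found in 2005 that the response times of Darwin and Einstein are well described by a power-law density with exponent $3/2$, although both men received far more letters than they answered. Such a law arises in an overloaded queue when the letters carry independent, continuously distributed priorities \cite{Ba,GL}. Wang and Wu \cite{WW} asked whether a more ordinary habit can produce it. They considered an M/M/1 queue in which the newest letter is answered first and a letter is disregarded once it has waited for a time $T$; see also Doshi and Heffes \cite{DH} for this discipline. They computed the limiting waiting-time density of the answered letters. It follows the $3/2$ law up to the cutoff $T$ in the critical regime, but decays exponentially in the supercritical regime.

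In that model a disregarded sender is never heard from again. Yet he has a good reason to write again, since a reminder goes to the top of the pile. How long does he wait if everybody does so? We show that reminders reverse the picture of \cite{WW}: there is a power law throughout the supercritical regime, and none in the critical regime. The reason is geometric. The reminders of one sender arrive periodically, so he occupies a fixed point on a circle of length $T$, and the queue becomes a matching problem in two dimensions.

Here is the model. Fix $\lambda,\mu>0$ and $0<T<\infty$, and put $\rho=\lambda/\mu$. Letter $0$ enters an empty system at time $0$. Letter $n$ first arrives at time $S^X_n=X_1+\dots+X_n$, where the $X_i$ are i.i.d.\ exponential with parameter $\lambda$. Services are not interrupted, and their lengths are independent of the arrivals and i.i.d.\ exponential with parameter $\mu$. On becoming free, the server takes the waiting letter that arrived last. A letter that has waited for time $T$ is discarded, and {\it a copy of it arrives at the same instant}. Copies obey the same rules. Let $D_n$ be the time from $S^X_n$ until letter $n$, or one of its copies, enters service.

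To describe the exponent, take two independent Poisson processes in $\R^2$: {\it letters}, of intensity $\rho$, and {\it ticks}, of intensity $1$. The ticks will stand for service epochs. Write $\P_\rho$ and $\E_\rho$ for their law and expectation. An {\it up-right matching} pairs some ticks with distinct letters, so that each paired tick lies above and to the right of its letter. For the points in an axis-parallel rectangle of area $a$, let $V_a$ be the least possible number of unmatched ticks. Its law does not depend on the shape of the rectangle. Put
$$\pi_\rho(a)=\P_\rho(V_a=0),\qquad m(a)=\E_1(V_a).$$

Up-right matching was introduced by Karp, Luby and Marchetti-Spaccamela \cite{KLM} in the analysis of bin packing. If $n$ independent uniform points of a square receive their types by fair coin tosses, then a maximum matching leaves an expected number of exact order $\sqrt n\log^{3/4}n$ unmatched. The lower bound is due to Shor \cite{Sh}, and the upper bound to Leighton and Shor \cite{LS} and Rhee and Talagrand \cite{RT}. On average half of the unmatched points are ticks, so averaging over $n$ gives
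\begin{equation}\label{LS}
m(a)\asymp\sqrt a\,\log^{3/4}a,\qquad a\geq2.
\end{equation}
Here $\asymp$ means that the ratio is bounded away from $0$ and $\infty$, and $\sim$ will mean that it tends to $1$. The queue is governed by the rare event that no tick is unmatched, and our first result concerns this event.

\begin{propos}\label{p1}
i) For every $\rho>1$ there are finite constants $\gamma(\rho)$ and $C_\rho$ such that
\begin{equation}\label{pi}
e^{-2}a^{-\gamma(\rho)}\leq\pi_\rho(a)\leq C_\rho\,a^{-\gamma(\rho)},\qquad a\geq1.
\end{equation}
ii) The function $\gamma$ is continuous and non-increasing on $(1,\infty)$, and
\begin{equation}\label{bounds}
\frac1{\rho+1}\leq\gamma(\rho)\leq\frac1{\rho-1}.
\end{equation}
\end{propos}

Our main results are the following two theorems.

\begin{thm}\label{th1}
Suppose that $\lambda>\mu$ and $0<T<\infty$.

i) For each fixed $n\geq1$,
$$\P(D_n>t)\asymp t^{-\gamma(\rho)},\qquad t\geq1,$$
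with constants depending on $n,\lambda,\mu$ and $T$. In particular, every sender is answered almost surely.

ii) As $n\to\infty$, $\lambda D_n/n$ converges in distribution to a random variable $W_\rho\geq0$ whose law depends only on $\rho$. It satisfies $\E[(1+W_\rho)^{-1}]=1/\rho$ and, for some $c_\rho>0$,
$$c_\rho(1+x)^{-\gamma(\rho)}\leq\P(W_\rho>x)\leq(1+x)^{-\gamma(\rho)},\qquad x\geq0.$$
\end{thm}

By (\ref{bounds}), $\gamma(\rho)\sim1/\rho$ as $\rho\to\infty$. Near the critical point, neither bound in (\ref{bounds}) has the right order.

\begin{thm}\label{th2}
As $\rho\downarrow1$,
$$\gamma(\rho)\sim\frac1{16}\int_1^{(\rho-1)^{-2}}\frac{m(a)^2}{a^2}\,da\ \asymp\ \Big(\log\frac1{\rho-1}\Big)^{5/2}.$$
\end{thm}

\begin{rema}
If $\lambda\leq\mu$, then for each fixed $n$ the tail of $D_n$ decays faster than any power. Indeed, Lemma~\ref{l3} gives $\P(D_n>t)\leq C\pi_\rho(\mu t)\leq C\pi_{\rho'}(\mu t)$ for every $\rho'>1$, and $\gamma(\rho')\to\infty$ as $\rho'\downarrow1$.
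\end{rema}

\begin{rema}
By Hall's theorem, $\{V_a=0\}$ is a persistence event indexed by all monotone staircases. The closest earlier results treat centered fields indexed by rectangles. There the logarithm of the persistence probability has order $-\log^2a$; see Li and Shao \cite{LiS} for the Brownian sheet and Christo and Michelen \cite{CM} for random permutations. Geometric grids and correlation inequalities, which we use below, are familiar from that setting.
\end{rema}

What does this say about Darwin and Einstein? It shows that the ordinary habit of \cite{WW} gives a power law in overload, with no tuning of the rates, once the senders persist. The exponent, however, is not universal. By the results above, $\gamma$ takes every positive value. The value $1/2$, which corresponds to the density exponent $3/2$, is attained at some $\rho\in(1,3]$. We do not claim that reminders account for the data of \cite{OB}.

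\section{Proofs}

We begin with an algorithm that computes a maximum matching. We then prove Proposition~\ref{p1}, Theorem~\ref{th1} and Theorem~\ref{th2}, in this order.

Consider finitely many letters and ticks $(x,t)$, with distinct {\it positions} $x$ and distinct {\it times} $t$. Go through them in order of time. A letter is put in stock. A tick at position $x$ removes from the stock the letter of largest position smaller than $x$. If there is no such letter, we call the tick a {\it miss}.

Order $\R^2$ coordinatewise. A set $Y$ is a {\it lower set} if $z\leq z'\in Y$ implies $z\in Y$. For a bounded Borel set $B$, let $w(B)$ be the number of ticks minus the number of letters in $B$, and let
$$V(B)=\max\{w(Y\cap B):\ Y\text{ a lower set}\}\geq0 .$$
The maximum is attained by a lower set generated by some of the ticks in $B$. Part i) of the next lemma is classical \cite{KLM,Sh}.

\begin{lemma}\label{l1}
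i) Applied to the points in $B$, the algorithm produces a maximum up-right matching, and the number of misses is $V(B)$.

ii) Adding letters or deleting ticks creates no new miss. If letters are withdrawn from the stock at arbitrary times, every miss remains a miss.
\end{lemma}

{\it Proof.} Choose a maximum matching that agrees with the algorithm for as long as possible, and suppose that they first differ at the tick $b$. Then the algorithm gives some letter $l$ to $b$. Modify the matching by giving $l$ to $b$. If $l$ was matched to a later tick $b'$, give $b'$ the former partner of $b$, if there was one. That partner lies to the left of $l$ and is earlier than $b$, so this is allowed. The size does not decrease and the agreement is longer, a contradiction. By the deficiency form of Hall's theorem, a maximum matching leaves exactly $V(B)$ ticks unmatched.

For ii), suppose that one stock contains another and that a tick acts on both. The letter removed from the larger stock is either absent from the smaller one or is removed from it too. So the inclusion persists, and both assertions follow. \QED

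We shall use the following facts. The function $V$ is subadditive on disjoint sets. Adding a tick raises it by $0$ or $1$, and adding a letter lowers it by $0$ or $1$. Translations, the maps $(x,t)\mapsto(cx,t/c)$ with $c>0$, and the exchange of coordinates preserve both $\P_\rho$ and the order. The probability $\pi_\rho(a)$ is positive, non-increasing in $a$, and continuous and non-decreasing in $\rho$.

Call an event {\it increasing} if it is preserved by adding letters and deleting ticks. By the Harris inequality \cite[Theorem 20.4]{LP}, increasing events are positively correlated. Finally, let $F$ be a function of a Poisson process of total intensity $\Lambda<\infty$ that changes by at most $\beta$ when a point is added. Then
\begin{equation}\label{conc}
{\rm Var}(F)\leq\Lambda\beta^2,\qquad \log\E e^{-F}\leq-\E F+\Lambda(e^\beta-1-\beta).
\end{equation}
These are the Poincar\'e inequality \cite[Theorem 18.7]{LP} and the standard consequence, by Herbst's argument, of the modified logarithmic Sobolev inequality of \cite{Wu}.

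Run the algorithm in the window $(0,K]\times(0,\infty)$. For $0<s\leq t$, let $p_K(s,t)$ be the probability that there is no miss during $(s,t]$. Ticks to the right of $K$ would act on this window as withdrawals, so $p_K(s,t)$ is non-increasing in $K$ by Lemma~\ref{l1}. By scaling, $p_K(s,t)=p_{Ks}(1,t/s)$. Hence there is a non-increasing function $p$ on $[1,\infty)$ such that
$$p_K(s,t)\downarrow p(t/s)\qquad\text{as }K\to\infty.$$
We write $\pi=\pi_\rho$ and $\gamma=\gamma(\rho)$ when $\rho$ is understood.

\begin{lemma}\label{l2}
For each $\rho_0>1$ there is $L\geq1$ such that, for all $\rho\geq\rho_0$ and $a,b\geq1$,
\begin{gather}
p(ab)\geq p(a)p(b),\qquad \pi(ab)\leq e^2\pi(a)\pi(b),\label{mult}\\
\tfrac12\pi(L^2a)\leq p(a)\leq e\,\pi(a).\label{compare}
\end{gather}
\end{lemma}

{\it Proof.} The Harris inequality gives $p_K(1,ab)\geq p_K(1,a)p_K(a,ab)$. Letting $K\to\infty$ proves the first inequality in (\ref{mult}).

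Let $E_1$ be the event that all ticks in $(1,a]\times(0,1]$ can be matched to letters of the positive quadrant. Define $E_2$ in the same way for $(0,1]\times(1,b]$. Both events are independent of the ticks in the unit square, and with probability $e^{-1}$ there are no such ticks. Thus
$$\P_\rho(E_1)\leq e\,\pi(a),\qquad \P_\rho(E_2)\leq e\,\pi(b).$$
Since $p(b)\leq p_1(1,b)\leq\P_\rho(E_2)$, the upper bound in (\ref{compare}) follows.

If $V((0,a]\times(0,b])=0$, then $E_1$ and $E_2$ are realized by disjoint sets of letters. The BK inequality for Poisson processes \cite{vdB} states that the probability of such a disjoint occurrence of increasing events in a bounded region is at most the product of their probabilities. Apply it to the letters, conditionally on the ticks. The two conditional probabilities depend on ticks in disjoint regions, so they are independent. Therefore $\pi(ab)\leq\P_\rho(E_1)\P_\rho(E_2)$, which completes (\ref{mult}).

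For the lower bound in (\ref{compare}), we show that an optimal lower set is likely to stay near the axes. For $(i,j)\in\Z^2$ put
$$\psi(i,j)=\min(2i+j,\,i+2j),\qquad B_{ij}=(2^{i-1},2^{i+3}]\times(2^{j-1},2^{j+3}].$$
Let $G_{ij}$ be the increasing event that $w(Y\cap B_{ij})<0$ for every lower set $Y$ containing $(2^i,2^j)$. To estimate its probability we may take $\rho=\rho_0=1+\eps$.

Split the letters into independent processes of intensities $1$ and $\eps$, and let $V_0$ be $V$ computed without the second process. Let $Z$ count the points of the second process in $(2^{i-1},2^i]\times(2^{j-1},2^j]$. It is Poisson with mean $\eps A/4$, where $A=2^{i+j}$. The event $G_{ij}$ occurs if $V_0(B_{ij})<Z$. Compare both variables with $\eps A/8$. By the Markov and Chebyshev inequalities and (\ref{LS}), for $A\geq1$,
$$\P_\rho(G_{ij}^c)\leq\frac{8\,m(|B_{ij}|)+16}{\eps A}\leq C\,2^{-(i+j)/3},$$
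where $C$ depends only on $\rho_0$. The condition $\psi(i,j)\geq3l$ is equivalent to $i+j\geq2l+|i-j|/3$. Summing over this region, we find an integer $l\geq0$ such that the increasing event
$$G=\bigcap_{\psi(i,j)\geq3l}G_{ij}$$
has probability at least $1/2$. Put $L=2^l$.

Let $K\geq L$ and $R=(0,K]\times(0,La]$. Let $Y$ attain $V(R)$ and be generated by ticks in $R$. We claim that $(L,L)\notin Y$ on $G$. Suppose otherwise, and choose $(i,j)$ maximizing $\psi$ subject to $(2^i,2^j)\in Y$. Then $\psi(i,j)\geq3l$. Both $\psi(i+3,j-1)$ and $\psi(i-1,j+3)$ exceed $\psi(i,j)$, so the corresponding points are outside $Y$. Hence, for $U=(2^{i-1},\infty)\times(2^{j-1},\infty)$, we have $Y\cap U=Y\cap B_{ij}\subset R$. On $G_{ij}$ the lower set $Y\setminus U$ then has larger weight in $R$ than $Y$, a contradiction.

It follows that on $G$
$$V(R)\leq V\big((0,K]\times(0,L]\big)+V\big((0,L]\times(L,La]\big).$$
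If the last term vanishes, then by Lemma~\ref{l1} there is no miss during $(L,La]$. The Harris inequality gives $p_K(L,La)\geq\frac12\pi(L^2a)$, and we let $K\to\infty$. \QED

{\it Proof of i) of Proposition~\ref{p1}.} By Lemma~\ref{l2}, the function $s\mapsto-\log p(e^s)$ is finite, non-decreasing and subadditive. Fekete's lemma gives a finite $\gamma\geq0$ such that $p(a)=a^{-\gamma+o(1)}$ as $a\to\infty$, and $p(a)\leq a^{-\gamma}$ for all $a\geq1$. By (\ref{compare}),
\begin{equation}\label{up}
\pi(a)\leq2L^{2\gamma}a^{-\gamma}
\end{equation}
for $a\geq L^2$, and this is trivial for smaller $a$. On the other hand,
$$(e^2\pi(a))^k\geq e^2\pi(a^k)\geq e\,p(a^k).$$
Taking $k$-th roots and letting $k\to\infty$ gives $e^2\pi(a)\geq a^{-\gamma}$. This proves (\ref{pi}). Using (\ref{compare}) again, we also obtain
\begin{equation}\label{p}
c_\rho a^{-\gamma}\leq p(a)\leq a^{-\gamma},\qquad a\geq1.
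\end{equation}
\QED

{\it Proof of ii) of Proposition~\ref{p1}.} In the window of width $K$, a letter at $(x,s)$ is still in stock at time $1$ if and only if the window $(x,K]\times(0,\infty)$ has no miss during $(s,1]$. The size of the stock is the number of letters, minus the number of ticks, plus the number of misses. By the Mecke formula \cite[Theorem 4.1]{LP},
$$\rho\int_0^K\!\!\int_0^1p_y(s,1)\,ds\,dy=(\rho-1)K+\E_\rho(V_K).$$
Since $\E_\rho(V_K)\leq m(K)=o(K)$, dividing by $K$ gives
\begin{equation}\label{mass}
\int_0^1p(1/s)\,ds=1-\frac1\rho .
\end{equation}
By (\ref{p}) the left side is at most $1/(1+\gamma)$. Hence $\gamma\leq1/(\rho-1)$.

If $V_a=0$, then every minimal point of the configuration in the rectangle is a letter. The total number $N$ of points is Poisson with mean $(1+\rho)a$, and each point is a tick with probability $\alpha=1/(1+\rho)$. Given $N$, the minimal points are the lower records of a uniform permutation. Their number is therefore a sum of independent Bernoulli variables with means $1,1/2,\dots,1/N$. By Jensen's inequality,
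$$\pi(a)\leq\E\prod_{i=1}^N\Big(1-\frac\alpha i\Big)\leq\E(N+1)^{-\alpha}\leq\Big(\E\frac1{N+1}\Big)^\alpha\leq a^{-\alpha}.$$
Thus $\gamma\geq1/(1+\rho)$.

Finally, (\ref{pi}), (\ref{bounds}) and (\ref{up}) show that $-\log\pi_\rho(a)/\log a\to\gamma(\rho)$ uniformly for $\rho\geq\rho_0>1$. So $\gamma$ is continuous and non-increasing. \QED

We now return to the queue. We may generate the services by a Poisson process of ticks of rate $\mu$ on the time axis: at a tick, the service in progress, if any, ends. Tag a letter, and move the origin of time to its first arrival. Write each time as $jT+y$ with $j\in\Z$ and $0\leq y<T$. Call $j$ its {\it round} and $y$ its {\it phase}.

All copies of a letter have the same phase. At a tick of phase $y$, the current copy of a waiting letter of phase $x$ has age $(y-x)\bmod T$, and that of the tagged letter has age $y$. So, while the tagged letter waits, the tick takes the waiting letter of largest phase in $(0,y)$. If there is none, it takes the tagged letter. In other words, {\it the queue runs our algorithm, with phase as position, and the tagged letter waits until the first miss}. This leads to the following comparison.

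\begin{lemma}\label{l3}
For any $\lambda,\mu>0$, $0<T<\infty$ and $n\geq1$, there are $0<c\leq C<\infty$ such that
$$c\,\pi_\rho(\mu t+\mu T)\leq\P(D_n>t)\leq C\,\pi_\rho(\mu t),\qquad t>0.$$
\end{lemma}

{\it Proof.} Tag letter $n$ and put $\sigma=\mu T$. By monotonicity it suffices to prove, for integers $k\geq0$, that
$$c\,\pi(\sigma k)\leq\P(D_n>kT)\leq C\,\pi(\sigma(k+2)),$$
where $\pi(0)=1$.

Take a planar configuration in $(0,\sigma]\times(0,k]$, independent of the past of the queue. Send each point $(x,t)$ with $t\in(j,j+1]$ to the time $jT+x/\mu$. This produces first arrivals and ticks in $(0,kT]$ with the correct law. If all planar ticks can be matched, then each tick of the queue is matched to an earlier letter of smaller phase. By Lemma~\ref{l1} there is then no miss in $(0,kT]$, whatever letters were waiting at time $0$. The lower bound follows, with $c=\P(D_n>0)>0$.

Conversely, suppose that $D_n>kT$. Then each tick of rounds $0,\dots,k-1$ has taken a letter of smaller phase. That letter is one of $1,\dots,n-1$, or it first arrived after time $0$ in a round no later than that of the tick. Build a configuration in $(0,\sigma]\times(0,k+2]$ as follows. The position of a point is $\mu$ times its phase. Its second coordinate is chosen independently and uniformly in
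\begin{itemize}
\item $(0,1]$, for the letters $1,\dots,n-1$;
\item $(j+1,j+2]$, for untagged letters first arriving in round $j$, $0\leq j<k$;
\item $(j+2,j+3]$, for the ticks of round $j$, $0\leq j<k$.
\end{itemize}
Add independent letters of intensity $\rho$ in the strip $(0,\sigma]\times(k+1,k+2]$. On $\{D_n>kT\}$, all ticks of this configuration can be matched.

Its law differs from $\P_\rho$ in two respects. There are no ticks in the two lowest strips, which has $\P_\rho$-probability $e^{-2\sigma}$. Also, the lowest strip holds exactly $n-1$ letters, independent of the rest. Their phases are the image of $(X_2,\dots,X_n)\bmod T$ under a measure-preserving map of the torus, so they have a bounded joint density. Hence the law of the whole configuration has a density with respect to $\P_\rho$ that is bounded uniformly in $k$. This gives the upper bound. \QED

{\it Proof of Theorem~\ref{th1}.} Part i) follows from Lemma~\ref{l3} and Proposition~\ref{p1}.

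For ii), let $H(s,v)$ be the probability that a letter inserted at time $0$ waits longer than $v$, when the system starts empty at time $-s$. As in Loynes' construction \cite{Lo}, this waiting time is pathwise non-decreasing in $s$. Indeed, take two systems driven by the same arrivals and ticks. Suppose that the first is busy if the second is, and that it holds every waiting letter of the second. The priority order at any instant depends only on the phases. So this relation is preserved by arrivals and, as in Lemma~\ref{l1}, by ticks.

We first show that
\begin{equation}\label{limsup}
\limsup_{s\to\infty}H(s,sx)\leq p(1+x),\qquad x>0.
\end{equation}
Fix $K$. Run the algorithm on just those first arrivals and ticks in $(-s,sx]$ whose phases lie in $(0,KT/(\mu s)]$. In the real queue, letters of this window may also be taken by other ticks or enter service on arrival. These are withdrawals. By Lemma~\ref{l1}, a miss of the isolated window during $(0,sx]$ implies that the tagged letter is served by time $sx$.

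Map a time $z$ of phase $y$ in the window to the point $(\mu sy/T,\,1+z/s)$. Each complete round carries tick intensity $KT/s$, spread uniformly over the positions $(0,K]$, and successive rounds are $T/s$ apart. So the image configuration converges in law to $\P_\rho$ on $(0,K]\times(0,1+x]$. The absence of misses after time $1$ depends only on the order of the positions, the order of the times, and which times exceed $1$. In the limit there are almost surely no ties. Hence the probability of this event tends to $p_K(1,1+x)$. Letting $K\to\infty$ proves (\ref{limsup}).

Conservation of letters turns this bound into a limit. For $0<y<1$ put $f_t(y)=H(ty,t(1-y))$. By the Mecke formula, $\lambda t\int_0^1f_t(y)\,dy$ is the mean number of letters waiting at time $t$ in a system that is empty at time $0$. This mean is at least $(\lambda-\mu)t-1$. By (\ref{mass}),
$$\liminf_{t\to\infty}\int_0^1f_t(y)\,dy\geq\int_0^1p(1/y)\,dy.$$
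Also $\limsup_tf_t(y)\leq p(1/y)$ by (\ref{limsup}). Therefore $f_t(y)\to p(1/y)$ in $L^1(0,1)$. Each $f_t$ is non-decreasing, so the convergence holds at every continuity point of the limit. Thus $H(s,sx)\to p(1+x)$ whenever $x>0$ and $p$ is continuous at $1+x$.

Seen backwards from letter $n$, the earlier letters are the first $n$ points of a Poisson process, and the system is empty just before time $-S^X_n$. Since $\lambda S^X_n/n\to1$ in probability, pathwise monotonicity gives, for $0<\delta<1$,
$$H\Big(\frac{(1-\delta)n}\lambda,\frac{xn}\lambda\Big)-o(1)\leq\P\Big(\frac{\lambda D_n}n>x\Big)\leq H\Big(\frac{(1+\delta)n}\lambda,\frac{xn}\lambda\Big)+o(1).$$
Let $n\to\infty$ and then $\delta\downarrow0$. We conclude that $\lambda D_n/n$ converges in distribution to $W_\rho$, where $\P(W_\rho>x)$ is the right limit of $p$ at $1+x$. The tail bounds follow from (\ref{p}). By (\ref{mass}),
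$$\E[(1+W_\rho)^{-1}]=1-\int_0^1p(1/s)\,ds=\frac1\rho .$$
\QED

The proof of Theorem~\ref{th2} needs more regularity of $m$ than (\ref{LS}) provides. Put
$$h(r)=m(r^2),\qquad g(a)=\frac{m(a)}{\sqrt a},\qquad \Phi(A)=\frac1{16}\int_1^Ag(a)^2\,\frac{da}a .$$
By (\ref{LS}), $\Phi(A)\asymp\log^{5/2}A$ for $A\geq2$. Writing $\rho=1+\eps$, we have to show that $\gamma(1+\eps)\sim\Phi(\eps^{-2})$. We note that
\begin{equation}\label{mono}
\E_1V(B)\leq\E_1V(B')\qquad\text{if }B\subset B'.
\end{equation}
To see this, choose an optimal $Y$ for $B$ as a function of the points in $B$. Then $w(Y\cap(B'\setminus B))$ has conditional mean zero.

\begin{lemma}\label{l4}
i) For fixed $K>0$, let $S_K(r)=\{(x,t)\in(0,Kr]^2:|t-x|\leq r\}$. Then
$$\E_1V(S_K(r))\leq(1+o(1))h(r)\qquad\text{as }r\to\infty.$$
ii) As $r\to\infty$, $h(cr)\sim c\,h(r)$ locally uniformly in $c>0$. That is, $g$ is slowly varying.
\end{lemma}

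{\it Proof.} Choose optimal lower sets, generated by ticks, in the squares $(0,r]\times(s,r+s]$ and $(r,r+s]\times(0,s]$. Take their union with the lower set generated by $(r,s)$. Since $\E_1w((0,r]\times(0,s])=0$, we get
\begin{equation}\label{super}
h(r+s)\geq h(r)+h(s).
\end{equation}

Fix an integer $n\geq1$, and put $d=r/(2n^2)$ and $S=S_K(r)$. For a lower set $Y$ generated by a non-empty finite subset of $S$, let
$$u=\sup\{x:(x,x+r)\in Y\},\qquad v=\sup\{t:(t+r,t)\in Y\}.$$
Both lie in $[-r,Kr]$. Round them down to multiples $u',v'$ of $d$. The set $S'=S\cap(\{x<u'\}\cup\{t<v'\})$ is contained in $Y$. Every point of $Y\cap S$ satisfies $t\leq u+r$ and $x\leq v+r$. So the rest of $Y\cap S$ lies in the possibly empty rectangle
$$R=[u',v'+r+d]\times[v',u'+r+d].$$
Its two side lengths add up to $2(r+d)$, so its area is at most $(r+d)^2$.

Thus $w(Y\cap S)\leq w(S')+V(S\cap R)$. For fixed $(u',v')$, the right side has mean at most $h(r+d)$ by (\ref{mono}), and variance at most $2K^2r^2$ by (\ref{conc}). The number of pairs $(u',v')$ is bounded in terms of $K$ and $n$. Therefore
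$$\E_1V(S)\leq h(r+d)+C_{K,n}\,r.$$
A square of side $r+d$ splits into a square of side $r$ and two rectangles of area at most $r^2/n^2$. With (\ref{super}), this gives
$$h(r+d)\leq h(r)+2h(r/n)\leq(1+2/n)h(r).$$
Since $r=o(h(r))$ and $n$ is arbitrary, i) follows.

The diagonal $t=x$ cuts $(0,2r]^2$ into two parts, each contained in a translate of $S_3(r)$. By i), (\ref{mono}) and (\ref{super}), we get $h(2r)\sim2h(r)$. For integers $1\leq n\leq2^k$, (\ref{super}) now gives
$$nh(r)\leq h(nr)\leq h(2^kr)-(2^k-n)h(r)=(n+o(1))h(r).$$
This proves ii) for integer $c$, and hence for rational $c$. The rest follows because $h$ is monotone. \QED

{\it Proof of the lower bound in Theorem~\ref{th2}.} We test the event $\{V=0\}$ on lower sets whose boundaries follow hyperbolas. Fix $q>1$ and $0<\zeta<1$, and put
$$\kappa=\frac{1-q^{-1/2}}2,\quad A_k=(1-q^{-1})^2q^k,\quad \beta_k=\kappa\,\frac{m(A_k)}{A_k},\quad\theta_k=\beta_k-\beta_{k+1}.$$
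Then $\beta_k\to0$, and $\theta_k\sim2\kappa\beta_k$ by Lemma~\ref{l4}. Choose $k_0\geq1$ such that, for all $k\geq k_0$, we have $\theta_k>0$ and
\begin{equation}\label{k0}
\begin{split}
-\theta_km(A_k)+q^{-k/2}\beta_kA_k+(2+q^{-k/2})A_k&(e^{\beta_k}-1-\beta_k)\\
&\leq-(1-\zeta)\kappa^2g(A_k)^2.
\end{split}
\end{equation}
This is possible because the three terms on the left, divided by $g(A_k)^2$, tend to $-2\kappa^2$, $0$ and $\kappa^2$. Let $M=\lfloor\log_q\eps^{-2}\rfloor$, so that $\eps\leq q^{-k/2}$ for $k\leq M$. Assume that $\eps$ is so small that $M\geq k_0$, and let $N>M$ be an integer.

Partition $R=(0,q^N]\times(0,1]$ into the cells $(q^{i-1},q^i]\times(q^{j-1},q^j]$, where $i\leq N$ and $j\leq0$. Call $i+j$ the {\it level} of the cell. For $k\leq N$ there are $N-k+1$ cells of level $k$, each of area $A_k$. If $z'\leq z$ are points of $R$, then $z'$ lies in the cell of $z$ or in a cell of lower level. So the cells of level less than $k$, together with an optimal lower subset of each cell of level $k$, form a lower subset of $R$. Hence $V(R)=0$ implies
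$$\sum_{{\rm level}(\Delta)<k}w(\Delta)+\sum_{{\rm level}(\Delta)=k}V(\Delta)\leq0.$$
Multiply by $\theta_k$ and sum over $k_0\leq k\leq M$. We obtain $F+\sum_\Delta F_\Delta\leq0$, where the sum is over cells of levels $k\in[k_0,M]$ and
$$F_\Delta=\theta_kV(\Delta)+(\beta_{k+1}-\beta_{M+1})w(\Delta),\qquad F=(\beta_{k_0}-\beta_{M+1})w(U).$$
Here $U$ is the union of the cells of level less than $k_0$. All these variables are independent.

The area of $U$ is $O(N)$. So $\E_\rho e^{-F}\leq e^{CN}$, with $C$ independent of $\eps$ and $N$. For a cell of level $k$, adding a point changes $F_\Delta$ by at most $\beta_k$. Also $\E_\rho V(\Delta)\geq m(A_k)-\eps A_k$ and $\E_\rho w(\Delta)=-\eps A_k$, which gives
$$\E_\rho F_\Delta\geq\theta_km(A_k)-\eps\beta_kA_k.$$
By (\ref{conc}), $\log\E_\rho e^{-F_\Delta}$ is at most the left side of (\ref{k0}). Consequently
$$\pi(q^N)\leq\E_\rho e^{-F-\sum F_\Delta}\leq\exp\Big(CN-(1-\zeta)\kappa^2\sum_{k=k_0}^M(N-k+1)g(A_k)^2\Big).$$
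Letting $N\to\infty$ gives
$$\gamma(1+\eps)\log q\geq(1-\zeta)\kappa^2\sum_{k=k_0}^Mg(A_k)^2-C.$$
Since $g$ is slowly varying, the sum is asymptotic to $16\,\Phi(\eps^{-2})/\log q$ as $\eps\downarrow0$. Therefore
$$\liminf_{\eps\downarrow0}\frac{\gamma(1+\eps)}{\Phi(\eps^{-2})}\geq(1-\zeta)\frac{16\kappa^2}{\log^2q}.$$
The right side tends to $1$ as $\zeta\downarrow0$ and $q\downarrow1$. \QED

{\it Proof of the upper bound in Theorem~\ref{th2}.} We match the ticks separately in thin sectors. In each sector we change the measure and estimate the relative entropy, as is done in the study of entropic repulsion \cite{BDZ}.

Fix $0<\delta<1/2$. Write the points of the positive quadrant as $(re^{-\phi},re^\phi)$, and call $r$ the {\it radius}. The area element is $2r\,dr\,d\phi$. Let $\Sigma=\{-\delta/2<\phi\leq\delta/2\}$, and let $\Sigma(r)$ be its part of radius at most $r$, which has area $\delta r^2$. Let $E$ be the event that $V(\Sigma(r))=0$ for all $r$.

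Shifts of $\phi$ preserve $\P_\rho$ and the order. For $a>1$ put $J=\lceil\log a/(2\delta)\rceil$. The $2J+1$ shifts of $\Sigma$ by $j\delta$, $|j|\leq J$, are disjoint. They cover $(0,\sqrt a]^2$ except for a set of area at most $1$. If that set contains no tick and the analogue of $E$ holds in each sector, then $V((0,\sqrt a]^2)=0$. Hence $\pi(a)\geq e^{-1}\P_\rho(E)^{2J+1}$, and
\begin{equation}\label{sector}
\gamma(\rho)\leq-\delta^{-1}\log\P_\rho(E).
\end{equation}

Put
$$\eta(r)=e^{4\delta}\,\frac{h(r)}{2r^2},\qquad r_*=\eps^{-1}\log(1/\eps).$$
By (\ref{LS}), $\eta(r)=O(r^{-1}\log^{3/4}r)$. So $\eta\leq\eps$ on $[r_*,\infty)$ when $\eps$ is small. Choose $r_0=r_0(\delta)\geq1$ such that, on $[r_0,\infty)$,
\begin{equation}\label{r0}
\eta\leq1,\qquad(1-\eta/2)\log(1-\eta/2)+\eta/2\leq e^\delta\eta^2/8 .
\end{equation}
A radius $r_1=r_1(\delta)\geq r_0$ will be chosen below, and we take $\eps$ so small that $r_*>r_1$.

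Start with a configuration of law $\P_1$ in $\Sigma$, and denote its function $V$ by $V_0$. Modify the configuration in two steps.
\begin{itemize}
\item[(a)] For $r_0<r\leq r_*$, add letters with intensity $\eta/2$ and delete each tick independently with probability $\eta/2$. For $r>r_*$, add letters with intensity $\eta$.
\item[(b)] Add further letters, with intensity $\eps$ for $r\leq r_*$ and $\eps-\eta$ for $r>r_*$. Delete all remaining ticks in $\Sigma(r_1)$.
\end{itemize}
Let $\Q$ be the law of the result. The points added or deleted in (a) form a Poisson process $\Pi$ of intensity $\eta$ on $\Sigma\setminus\Sigma(r_0)$. We shall use only the separate laws of $V_0$ and $\Pi$, and these do not depend on $\eps$.

Let $s_k=e^{k\delta}$. There is $K=K(\delta)$ such that $\Sigma(r)\subset S_K(2r\sinh(\delta/2))$ for all $r$, and $2\sinh(\delta/2)<\delta e^\delta$. By (\ref{mono}) and Lemma~\ref{l4}, for large $k$,
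$$\E V_0(\Sigma(s_k))\leq\delta e^\delta h(s_k).$$
By Lemma~\ref{l4} and Karamata's theorem,
$$\E\,\Pi(\Sigma(s_{k-2}))=\delta e^{4\delta}\int_{r_0}^{s_{k-2}}\frac{h(r)}r\,dr\sim\delta e^{2\delta}h(s_k).$$
Both variables have variance at most $2\delta s_k^2$. Let
$$B_k=\{V_0(\Sigma(s_k))>\Pi(\Sigma(s_{k-2}))\}.$$
Apply Chebyshev's inequality to each variable and use (\ref{LS}). For large $k$ this gives
$$\P(B_k)\leq C_\delta\,\frac{s_k^2}{h(s_k)^2}\leq C'_\delta\,k^{-3/2}.$$
Choose $k_1=k_1(\delta)$ such that $s_{k_1}\geq r_0$ and $\sum_{k>k_1}\P(B_k)\leq\delta$. Put $r_1=s_{k_1}$.

Suppose that $E$ fails for the modified configuration. Then some lower set $Y$, generated by finitely many of its ticks, has $w(Y\cap\Sigma)>0$. The largest radius of these ticks lies in $(s_{k-1},s_k]$ for some $k>k_1$. A point of $\Sigma$ of radius $r$ dominates all of $\Sigma(re^{-\delta})$. Hence
$$\Sigma(s_{k-2})\subset Y\cap\Sigma\subset\Sigma(s_k).$$
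Each addition or deletion inside $Y$ lowers its weight by one, so
$$0<w(Y\cap\Sigma)\leq V_0(\Sigma(s_k))-\Pi(\Sigma(s_{k-2})).$$
Thus $B_k$ occurs. We conclude that $\Q(E)\geq1-\delta$.

The relative entropy of a Poisson process of intensity $u$ with respect to one of intensity $v$ is $\int(u\log(u/v)-u+v)$. Under $\Q$ the letters and ticks are independent Poisson processes, with the same intensities as under $\P_\rho$ for $r>r_*$. The letters have intensity $\rho$ for $r\leq r_0$ and $\rho+\eta/2$ for $r_0<r\leq r_*$; in the latter region the integrand is at most $\eta^2/8$. The ticks contribute $\delta r_1^2$ from $\Sigma(r_1)$, and (\ref{r0}) applies for $r_1<r\leq r_*$. So the relative entropy $I$ of $\Q$ with respect to $\P_\rho$ satisfies
$$I\leq\delta r_1^2+e^\delta\int_{r_0}^{r_*}\frac{\eta(r)^2}4\,2\delta r\,dr\leq\delta r_1^2+\delta e^{9\delta}\Phi(r_*^2).$$
Restricting both laws to the partition $\{E,E^c\}$ gives
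$$I\geq-\Q(E)\log\P_\rho(E)-\log2.$$
Together with (\ref{sector}), this yields
$$\gamma(1+\eps)\leq\frac{e^{9\delta}\Phi(r_*^2)+r_1^2+\delta^{-1}\log2}{1-\delta}.$$
With $\ell=\log(1/\eps)$, (\ref{LS}) shows that $\Phi(r_*^2)-\Phi(\eps^{-2})=O(\ell^{3/2}\log\ell)=o(\Phi(\eps^{-2}))$. Hence
$$\limsup_{\eps\downarrow0}\frac{\gamma(1+\eps)}{\Phi(\eps^{-2})}\leq\frac{e^{9\delta}}{1-\delta}.$$
Letting $\delta\downarrow0$ completes the proof. \QED

\end{document}
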